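# Order Matters: Learning Read-Once Branching Programs with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning read-once branching programs with membership queries when the order of the variables is not given. We prove that programs of polynomial size can be learned in time $n^{O(\sqrt n)}$ under any distribution, even if the order changes from path to path. On the other hand, standard cryptographic assumptions rule out polynomial time already for programs of constant width with a single unknown order, and exponential versions of lattice and signature assumptions show that the exponent $1/2$ is optimal. For exact learning with read-once hypotheses, we determine the trade-off between queries and hypothesis size unconditionally, up to a logarithmic factor in the exponent.

## 1 Introduction

Read-once branching programs generalize both decision trees and finite automata, and are a basic data structure for Boolean functions. Decision trees and automata can be learned in polynomial time with queries [1, 2]. In this paper we ask what happens for their common generalization. We have two aims: to decide whether polynomial time is possible and, since it is not, to find the right running time.

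Most of the known theory concerns *ordered* programs, or OBDDs, whose variable order is given to the learner. Gavaldà and Guijarro [3] proved that these are exactly learnable in polynomial time, and the result extends to weighted programs [4]. They also considered learning with respect to the best order, and showed that an efficient learner would approximate certain NP-hard ordering problems. Further hardness results for finding an order appear in [5, 6]. These results concern a nearly minimal ordered output, and do not exclude an efficient learner with larger or different hypotheses. Without a given order, efficient algorithms are known for special cases, such as programs of width two [7] and programs in which each variable labels a single node [8]. To our knowledge, polynomial-time query learnability has remained open both for read-once programs and for ordered programs of unknown order, and no $2^{o(n)}$-time algorithm was known for either class.

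Without queries, reading each variable once is no real restriction, because repeated variables can be replaced by copies on which all examples agree [9]. Queries normally defeat this argument, since the learner can make the copies disagree. Indeed, read-once formulas are learnable with queries [10], while general formulas are cryptographically hard [11]. Our lower bounds rest on the observation that an unknown order can hide the copies. The same obstacle suggests our algorithms, which search for a small block of variables on which many assignments can be replaced by a few. The two arguments meet at blocks of about $\sqrt n$ variables.

Section 2 describes the setting and the algorithms. Section 3 contains the main results, and Section 4 treats equivalence queries. All proofs are in the appendix.

## 2 Query learning with branching programs and block substitutions

A *branching program* on $\{0,1\}^n$ is a directed acyclic graph with one source and with sinks labelled 0 and 1. Each inner node tests a variable and has one outgoing edge for each value. The *size* is the number of nodes. The program is *read-once* if no directed path tests a variable twice.

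An *oblivious program* of width $w$ and length $L$ on $\Sigma^m$ has $w$ states, an initial state and a set of accepting states. At step $t\le L$ it reads a fixed coordinate $i_t$ and updates its state by a map that may depend on $t$. It is *ordered* if $\Sigma=\{0,1\}$ and every coordinate is read exactly once. An ordered program is a read-once program of size at most $nw+2$. **The order is never given to the learner.**

We also consider weighted models. A function $f$ from $\{0,1\}^n$ to a field has *tree rank* at most $w$ if there is a rooted binary tree with leaf set $[n]$ such that, for the set $A$ of leaves below any node, the matrix $(f(u,v))_{u\in\{0,1\}^A,\,v\in\{0,1\}^{[n]\setminus A}}$ has rank at most $w$. This covers ordered programs of width $w\ge2$, weighted automata reading the input in an unknown order, and tree tensor networks of unknown shape.

A *query learner* receives examples $(x,f(x))$, with $x$ drawn from an arbitrary unknown distribution $\mathcal D$, and may ask for $f(x)$ at points of its choice. It knows $n$ and the bound on size, width or rank. With probability at least $1-\delta$ it must output $h$ with
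$$\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon .$$
The hypothesis may have any form, but must be computable without queries within the stated running time.

A *subcube* $Z$ is obtained by fixing some variables, and the others are called *free*. For a set $B$ of free variables and $a\in\{0,1\}^B$, we write $x[B\leftarrow a]$ for $x$ with the coordinates in $B$ overwritten by $a$. The notation applies elementwise to sets. Logarithms are in base 2, and $n\ge2$.

We use two recursive procedures with a block size $b$. Each takes a subcube $Z$ and a set $S\subseteq Z$, and is first called on the whole cube and the sample.

**Covering.** If $Z$ has at most $b$ free variables, query all of $Z$ and return the table. Otherwise, repeat the following until $S$ is empty.

1. For each set $B$ of $b$ free variables and each $a\in\{0,1\}^B$, compute
$$U(B,a)=\{u\in\{0,1\}^B:\ f(x[B\leftarrow a])=f(x)\text{ for all }x\in S\text{ with }x_B=u\}.$$
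2. Choose $(B,a)$ maximizing the size of $S'=\{x\in S:x_B\in U(B,a)\}$.
3. Obtain $h'$ by a recursive call on $Z[B\leftarrow a]$ and $S'[B\leftarrow a]$.
4. Append the rule "if $x_B\in U(B,a)$, output $h'(x[B\leftarrow a])$", and remove $S'$ from $S$.

The hypothesis uses the first rule that applies, and outputs 0 if there is none.

**Spanning.** If $Z$ has at most $2b$ free variables, return the table. Otherwise, find a set $B$ of free variables with $b\le|B|\le2b$ such that the matrix $(f(x[B\leftarrow a]))_{a\in\{0,1\}^B,\,x\in S}$ has rank $r\le w$. Choose a nonsingular $r\times r$ submatrix $G$, with rows $a_1,\dots,a_r$ and columns $z_1,\dots,z_r$. Obtain $h_j$ by a recursive call on $Z[B\leftarrow a_j]$ and $S[B\leftarrow a_j]$, and return
$$h(x)=\sum_{j=1}^r c_j(x_B)\,h_j(x[B\leftarrow a_j]),\qquad c(u)=\big(f(z_l[B\leftarrow u])\big)_{l\le r}\,G^{-1}.\tag{1}$$
The row vectors $c(u)$ are stored in a table.

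## 3 Theoretical analysis

The upper bounds are unconditional. Lower bounds against arbitrary hypotheses need computational assumptions, which we state in terms of a security parameter $m$.

**Assumption 1.** There is a family of functions $F_K:\{0,1\}^m\to\{0,1\}$ that is pseudorandom against polynomial-size oracle circuits, and each $F_K$ has a fan-in-two circuit of depth $O(\log m)$.

This standard assumption follows, for example, from decisional Diffie–Hellman [12]. The next two are used only to identify the exponent. Call a family of adversaries *subexponential* if it consists of circuits of size at most $2^{m^{1-\eta}}$ for some fixed $\eta>0$.

**Assumption 2.** There are a modulus $20\le q\le\mathrm{poly}(m)$ and an efficiently samplable distribution $\chi$ on the integers in $(-q/5,q/5)$ with the following property. For uniform $\theta\in\mathbb Z_q^m$, subexponential adversaries have advantage $o(1)$ in distinguishing independent samples $(a,\langle a,\theta\rangle+e)$, with $a$ uniform and $e\sim\chi$, from uniform samples in $\mathbb Z_q^{m+1}$.

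This is learning with errors [13] at its usual conjectured level of hardness.

**Assumption 3.** There is a stateless polynomial-time signature scheme for messages of $(m+1)\lceil\log q\rceil$ bits. For each public key, verification has a fan-in-two circuit with $m^{1+o(1)}$ gates and inputs, and accepts all honestly generated signatures. Under a chosen-message attack, subexponential adversaries sign a new message with probability $o(1)$.

This is the strongest of the three assumptions, since it asks for nearly optimal efficiency. Signatures over structured lattices are the natural candidates.

### 3.1 Main results

We begin with the guarantees for the two procedures.

**Theorem 1.** *The following hold for every distribution.*

1. *Covering learns read-once branching programs of size $s$ in time*
$$2^{O(\sqrt{n\log n\,\log(sn)})}\;\epsilon^{-1}\log(2/\delta).$$
2. *Spanning learns functions of tree rank at most $w$, where $w\ge2$, with*
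$$2^{O(\sqrt{n\log n\,\log w})}\;\epsilon^{-1}\log(2/\delta)$$
*queries and field operations.*

The next two results show that the first bound cannot be substantially improved.

**Theorem 2.**

1. *Under Assumption 1, ordered programs of width 11 have no polynomial-time query learner. This holds for $\epsilon=\delta=1/10$ and a known distribution, in which independent uniform bits are each repeated a fixed number of times.*
2. *A polynomial-time query learner for ordered programs of width 4 would give one for CNF formulas.*

**Theorem 3.** *Under Assumptions 2 and 3, there is a constant $c$ such that, for every $\eta>0$, ordered programs of width $n^c$ have no query learner with $\epsilon=\delta=1/10$ and running time $2^{n^{1/2-\eta}}$.*

Some remarks help to place these results. First, under Assumptions 2 and 3, the time needed to learn polynomial-size read-once programs is
$$2^{n^{1/2\pm o(1)}}.$$
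A known order allows polynomial time, while at this precision a single unknown order is as hard as an order that depends on the path.

Second, both queries and the read-once property are needed. The proof of Theorem 3 shows that time $2^{n^{1-o(1)}}$ is necessary without queries, even for a known order. The same time is necessary with queries if each variable may be read four times.

Third, CNF formulas are hard to learn from examples if local pseudorandom generators with polynomial stretch exist [14], and queries do not help for this class if one-way functions exist [11]. Thus Theorem 2 gives evidence of hardness already at width 4.

Finally, our hard distributions have strongly dependent coordinates. We do not determine the complexity under the uniform distribution, nor at width 3.

### 3.2 Proof sketch and the role of the block size

After reading $b$ variables, a program of size $s$ is in one of $O(s)$ situations. Hence a single representative assignment can replace the original one on a fraction $\Omega(1/s)$ of any sample. We find such a substitution by trying $(2n)^b$ possibilities. It need not correspond to a node of the target program. What matters is that the recursive problem is a *restriction* of the target, and so has a program of the same size. The search cost does not enter the branching factor, and the total cost is roughly
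$$n^{b}\cdot(sn)^{n/b}.$$
The ingredients are greedy covering as for decision lists [15], Occam's razor [16] and, for (1), the skeleton decomposition of a matrix [17]. Counting restrictions on a block was used for learning in a different way in [18].

For the lower bounds, take a hard program that reads each of $m$ variables several times. Give each reading its own block of $\lambda$ bits, and reject unless every block is constant. Then secretly interleave the blocks that belong to the same variable. The resulting program is ordered, but making two readings disagree without being rejected requires guessing the interleaving. The learner must therefore either make $2^{\Omega(\lambda)}$ queries or solve the original problem. Since $n$ is of order $m\lambda$, the two obstacles balance at $\sqrt n$. To obtain the hard program in Theorem 3, we use a decryption function as in [19], protected by signatures as in [11].

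## 4 Equivalence queries and incremental updates

An *exact learner* has membership queries and may propose hypotheses. Each proposal is either accepted as equal to $f$ or answered by an arbitrary counterexample. The learner must have a proposal accepted with probability at least $2/3$.

Exact learning implies query learning [2], so Theorems 2 and 3 apply to it. If hypotheses must be read-once programs, no assumption is needed.

**Theorem 4.** *Consider exact learning of ordered programs of width $w\ge4$, with read-once hypotheses and unlimited computation.*

1. *For every integer $1\le b\le n$, hypotheses of size $2b\,w^{\lceil n/b\rceil}+2$ and $n^b\,\mathrm{poly}(n,w)$ queries suffice.*
2. *There are absolute constants $c,C>0$ such that, for every integer $b$ with $C\log w\le b\le n/C$, a learner whose hypotheses have size at most $w^{cn/b}$ needs at least $2^{cb}$ queries.*

At width 4, polynomial-size hypotheses therefore require $2^{\Omega(n/\log n)}$ queries. In particular, polynomial-time learning of OBDDs with respect to the best order, as considered in [3], is impossible even if $\mathrm P=\mathrm{NP}$. More generally, for $\log w\le n/C'$ with $C'$ a large constant, the best achievable maximum of hypothesis size and number of queries lies between $2^{\Omega(\sqrt{n\log w})}$ and $2^{O(\sqrt{n\log n\log w})}$.

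The learner in part 1 is not computationally efficient. A direct incremental version of our procedures is also too slow, because changing one block discards everything learned below it. Voting over several blocks makes such changes rare.

**Theorem 5.** *Ordered programs of width $w$ are exactly learnable, with circuits as hypotheses, in time $2^{O(\sqrt{n\log n\,\log(nw)})}$.*

The algorithm, described in Appendix A, combines weighted majority [20] with sampled majority votes [21].

## A The incremental algorithm

The learner maintains a tree of *units*, each responsible for a subcube $Z$. The root is responsible for the whole cube. A unit with at most $b$ free variables stores the full table of $f$ on $Z$. Any other unit keeps a set $T\subseteq Z$ of tests, initially empty.

For each set $B$ of $b$ free variables, declare $u,u'\in\{0,1\}^B$ equivalent if
$$f(z[B\leftarrow u])=f(z[B\leftarrow u'])\quad\text{for all }z\in T.$$
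Let $\kappa_B$ be the number of classes. The *weight* of $B$ is $2^{-\kappa_B}$ if $\kappa_B\le w$, and 0 otherwise. Let $R_Bx=x[B\leftarrow u]$, where $u$ is the least element of the class of $x_B$. We say that $B$ *errs* at $x$ if $f(R_Bx)\ne f(x)$.

A unit works in *epochs*. At the start of an epoch it draws a panel $B_1,\dots,B_J$, with $J$ odd, independently and proportionally to the weights. For each $j$ and each class representative $u$, it creates a new child for $Z[B_j\leftarrow u]$. Its prediction at $x$ is the majority, over $j$, of the corresponding child's prediction at $R_{B_j}x$.

Given a counterexample $x$, the unit queries the points $R_{B_j}x$. If a child is wrong at one of them, the unit passes that point to the child as a counterexample. Otherwise it adds $x$ to $T$, discards its children and starts a new epoch.

## B Preliminary definitions

Let $F:\Sigma^m\to\{0,1\}$ be computed by an oblivious program of width $w_0$ and length $L$ that reads coordinate $i$ exactly $k_i$ times, where $1\le k_i\le k$. Let $E:\Sigma\to\{0,1\}^\lambda$ be a code of minimum distance $d\ge1$. We introduce $n=\lambda L$ Boolean variables
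$$x_{i,l,j},\qquad i\in[m],\quad l\in[\lambda],\quad j\in\mathbb Z_{k_i}.$$

A *key* $\pi$ consists of independent uniform shifts $\pi_{i,l}\in\mathbb Z_{k_i}$. Under this key, *copy $j$ of coordinate $i$* is the word
$$\big(x_{i,l,\,j+\pi_{i,l}}\big)_{l\in[\lambda]}.$$
The copies partition the variables.

Define $f_\pi(x)=0$ if some copy is not a codeword. Otherwise, $f_\pi(x)$ is the output of the program when its successive readings of coordinate $i$ receive the decodings of copies $0,1,\dots,k_i-1$.

Let $\iota(y)_{i,l,j}=E(y_i)_l$. We compare $f_\pi$ with a function that does not depend on the key:
$$f_*(x)=\begin{cases}F(y)&\text{if }x=\iota(y),\\0&\text{if }x\text{ is not in the image of }\iota.\end{cases}$$

## C Representation lemmas

The first two lemmas describe restrictions of the target. The third concerns the construction above.

**Lemma 1.** *Let $f$ have a read-once program of size $s$, let $Z$ have at least $b\ge1$ free variables, and let $\emptyset\neq S\subseteq Z$. There are a set $B$ of $b$ free variables, a set $U\subseteq\{0,1\}^B$ and $a\in U$ such that $x_B\in U$ for at least $|S|/(2s)$ points of $S$, and $f(x[B\leftarrow a])=f(x)$ for every $x\in Z$ with $x_B\in U$.*

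*Proof.* If $f$ is constant on $Z$, take any $B$ and $U=\{0,1\}^B$. Otherwise, bypass the nodes that test fixed variables and delete unreachable nodes. For an inner node $v$, let $X(v)$ be the set of variables tested before $v$ on some path from the source. For a sink, let $X(v)$ be the set of all free variables.

If $u$ tests variable $i$ and $u\to v$ is an edge, then $i\notin X(u)$ and $X(u)\cup\{i\}\subseteq X(v)$. Subdivide this edge by dummy tests of the variables in $X(v)\setminus(X(u)\cup\{i\})$, whose outcomes are ignored. By induction, all paths to a given node now read the same set of variables, each once, and all paths to a sink read every free variable.

Each original edge contributes at most one node at depth $b$, either a dummy node or its head. Hence there are at most $2s$ nodes at this depth, and one of them, $v$, is visited by at least $|S|/(2s)$ points of $S$. Let $B$ be the set read before $v$, let $U$ be the set of assignments leading to $v$, and take any $a\in U$. If $x_B\in U$, both $x$ and $x[B\leftarrow a]$ reach $v$, after which no variable of $B$ is read. ∎

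**Lemma 2.** *Let $Z$ be a subcube.*

1. *If $f$ has an ordered program of width $w$, then for every $j$ the assignments to the first $j$ free variables in its order yield at most $w$ distinct restrictions of $f|_Z$.*
2. *If $f$ has tree rank at most $w$ and $Z$ has more than $2b$ free variables, then the set $B$ sought by Spanning exists.*

*Proof.* In the first case, the restriction is determined by the state after the $j$th free variable.

In the second case, descend from the root, always moving to a child with the most free leaves, until there are at most $2b$ of them. At this point there are more than $b$. Let $B$ consist of these leaves. Up to repeated columns, the matrix used by Spanning is a submatrix of the matrix associated with this node. ∎

**Lemma 3.** *For every key, $f_\pi$ has an ordered program of width $w_0|\Sigma|+1$.*

*Suppose that $F$ is a CNF formula and $E$ is the binary repetition code. Suppose also that the program for $F$ evaluates the literals clause by clause, possibly followed by readings whose values are ignored. Then width 4 suffices.*

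*Proof.* Read the copies one at a time, in the order in which the original program uses them. It is enough to store the original state and the prefix of the current copy, and to have an absorbing rejecting state for prefixes that extend to no codeword. There are at most $|\Sigma|$ valid prefixes of each length.

For a CNF formula, use the rejecting state and three others:

- the current clause is satisfied and the current copy consists of zeros;
- the current clause is satisfied and the current copy consists of ones;
- every copy read in this clause, including the current one, falsifies its literal.

Each of the three states determines the value of the current copy, so its constancy can be checked. The first bit of the next copy determines the new state. A clause that ends in the third state causes rejection. Ignored readings use the first two states. ∎

## D Probabilistic inequalities

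The next lemma is the common source of all our lower bounds.

**Lemma 4 (Hidden copies).** *For every key, $f_\pi\circ\iota=F$. Moreover, for every $x$,*
$$\Pr_\pi[f_\pi(x)\ne f_*(x)]\le|\Sigma|\,e^{-d/k}.$$

*Proof.* Call $(i,l)$ *mixed* if the bits $x_{i,l,j}$, $j\in\mathbb Z_{k_i}$, are not all equal. If no pair is mixed, all copies of a coordinate equal the same word, whatever the key. Then $f_\pi(x)=f_*(x)$, which also proves the first claim.

Otherwise $f_*(x)=0$. Fix $i$ such that $D=\{l:(i,l)\text{ is mixed}\}$ is nonempty. The set $D$ does not depend on the key. For every key, two copies of coordinate $i$ differ, and they differ only inside $D$. If $|D|<d$, they cannot both be codewords, so $f_\pi(x)=0$.

Now suppose $|D|\ge d$. At each $l\in D$, copy 0 agrees with a given codeword with probability at most $1-1/k$, independently over $l$. Hence copy 0 is a codeword with probability at most $|\Sigma|(1-1/k)^d$. ∎

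**Proposition 1 (Simulation).** *Let $E$ be the binary repetition code of length $\lambda$. Suppose that a query learner with parameters $\epsilon,\delta$ learns every $f_\pi$ using at most $Q$ queries, and that*
$$2Qe^{-\lambda/k}\le\delta.\tag{2}$$
*Then $F$ can be learned with error $\epsilon$ and confidence $1-2\delta$, with overhead polynomial in $n$. The simulation needs to know only $\lambda$ and $k_1,\dots,k_m$.*

*Proof.* Give the learner the examples $(\iota(y),F(y))$, and answer its queries according to $f_*$. Each answer costs at most one query to $F$. Stop the learner if it exceeds its bounds, and otherwise return $h\circ\iota$.

This run is independent of $\pi$. By Lemma 4 and (2), all answers agree with $f_\pi$ except with probability $\delta$. The examples are always labelled correctly by $f_\pi$. Outside this event, the run therefore coincides with a legitimate run for $f_\pi$ under the distribution of $\iota(y)$, which fails with probability at most $\delta$. ∎

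## E Proofs of the main theorems

**Proof of Theorem 1.** We first consider Covering, and may assume $s\le2^{n+1}$. The set $U$ in Lemma 1 is contained in $U(B,a)$. Thus every iteration removes at least a fraction $1/(2s)$ of $S$. Since $|S|\le2^n$, a call makes at most $2sn$ iterations. The recursion has depth at most $n/b$, so the number of calls is at most
$$N=2(2sn)^{n/b}.$$

A point $x\in S$ is removed by the first rule that applies to it, and that rule satisfies $f(x[B\leftarrow a])=f(x)$. By induction on the number of free variables, the output agrees with $f$ on $S$.

Each rule or table is described by $O(n+2^b)$ bits, so the output is described by $\Lambda=O(N(n+2^b))$ bits. By Proposition 2 below, $M=O((\Lambda+\log(1/\delta))/\epsilon)$ examples suffice. The running time is at most
$$N\,(2n)^b\,(M+2^b)\,\mathrm{poly}(n).$$
Taking $b=\lceil\sqrt{n\log(2sn)/\log n}\,\rceil$ proves part 1.

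For Spanning, we may assume $w\le2^n$. The search succeeds by Lemma 2. The rows $a_1,\dots,a_r$ span the row space of the sampled matrix. Restricting to the columns $z_1,\dots,z_r$ shows that the coefficient vector of row $u$ is $c(u)$. The entry in row $x_B$ and column $x$ therefore satisfies
$$f(x)=\sum_jc_j(x_B)f(x[B\leftarrow a_j]),\qquad x\in S.$$
By induction, (1) agrees with $f$ on $S$.

There are at most $N=2w^{n/b}$ calls. For a fixed target, the output is determined by the choices of $B$, $a_j$ and $z_l$, which take $\Lambda=O(Nwn)$ bits in total. Proposition 2 again gives the sample size $M$. Enumeration and Gaussian elimination cost at most $N(2n)^{2b}M\,\mathrm{poly}(n,w)$ operations. Taking $b=\lceil\sqrt{n\log w/\log n}\,\rceil$ proves part 2. ∎

**Proof of Theorem 2.** If the number of queries is polynomial in $n=\lambda L$, $1/\epsilon$ and $1/\delta$, then (2) holds for some $\lambda=O(k\log(2kL/(\epsilon\delta)))$. In that case the simulation in Proposition 1 takes polynomial time.

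For part 1, Proposition 3 gives each $F_K$ an oblivious program of width 5 and polynomial length. Add ignored readings so that every coordinate is read exactly $k=\mathrm{poly}(m)$ times, with $k$ independent of $K$. By Lemma 3, every $f_\pi$ has width 11.

Given an oracle, run the simulation on uniform examples, and test its output at a fresh uniform point. If the oracle is $F_K$, the prediction is correct with probability at least $1-\epsilon-2\delta=7/10$. If it is a random function, this probability is at most $1/2+\mathrm{poly}(m)2^{-m}$. This contradicts Assumption 1. The distribution of $\iota(y)$ repeats each of $m$ uniform bits $k\lambda$ times, as claimed.

For part 2, consider a formula with at most $t$ clauses, none of which contains a variable twice. Evaluate it clause by clause, and add ignored readings until each variable has been read exactly $t$ times. Lemma 3 gives width 4, and Proposition 1 applies with $k_i=t$. ∎

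**Proof of Theorem 3.** We construct a hard oblivious program, apply the simulation, and then derive a distinguisher.

*The target.* Encrypt a bit $\beta$ as
$$\xi=\big(a,\ \langle a,\theta\rangle+e+\beta\lfloor q/2\rfloor\big),$$
written in binary. Let $\mathrm{Dec}_\theta(\xi)=1$ if $\xi_{m+1}-\langle a,\theta\rangle$ is at distance more than $q/4$ from 0 modulo $q$, and 0 otherwise. Decryption is always correct. It depends only on a weighted sum of the bits of $\xi$ modulo $q$, so one pass with $q$ states computes it.

Fix a public key for the signature scheme. By inserting copy gates, we may assume that the verification circuit has fan-out at most two, at the cost of a constant factor in size. An input $y=(\xi,\sigma,v)$ consists of a message, a signature and a claimed value for every gate. Let $F(y)=1$ exactly when all gate values are correct, the circuit accepts, and $\mathrm{Dec}_\theta(\xi)=1$.

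An oblivious program checks the gates one at a time and then decrypts. It has width at most $q+1$ and length $L=m^{1+o(1)}$, and it reads each coordinate at most four times. We add an ignored reading for any unused coordinate. The numbers of readings depend only on the public key.

An example is generated by encrypting a uniform bit $\beta$, signing the ciphertext and filling in the gate values. Its label is $\beta$.

*The simulation.* Take $\lambda=m$, so that $n=m^{2+o(1)}$. By Lemma 3, each $f_\pi$ has width at most $2q+3\le n^c$ for a constant $c$. Suppose that the learner in the statement exists, where we may assume $\eta<1/2$. For large $m$ its running time is at most $2^{m^{1-\eta}}$, so (2) holds with $k=4$. Proposition 1 gives a learner for $F$ whose prediction on a fresh example is correct with probability at least $7/10$.

*The distinguisher.* Given samples as in Assumption 2, generate signing keys. Turn each sample into an example by adding $\beta\lfloor q/2\rfloor$ to its last coordinate, for a fresh uniform $\beta$, and then signing. Run the learner for $F$ within its time bound, answering a query $(\xi,\sigma,v)$ as follows:

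- if a gate value is wrong or verification rejects, answer 0;
- otherwise, if $\xi$ occurred in an earlier example, answer with that example's label;
- otherwise, stop and output 0.

Finally, generate a fresh example and output 1 if the hypothesis predicts its bit. The whole procedure is a subexponential adversary.

Suppose the samples have the form $(a,\langle a,\theta\rangle+e)$. Then all answers given are correct. The third case produces a signature of a new message, so it has probability $o(1)$ by Assumption 3. Indeed, a forger can choose $\theta$ itself and simulate the run with its signing oracle. The output is therefore 1 with probability at least $7/10-o(1)$.

If the samples are uniform, the final bit is independent of the final input and of the hypothesis. The output is then 1 with probability at most $1/2$. This contradicts Assumption 2. ∎

**Proof of Theorem 4.** *Upper bound.* We use halving with certificates, following [22]. Let $V$ be the set of functions with ordered programs of width $w$ that are consistent with all answers so far. Initially $\log|V|\le\mathrm{poly}(n,w)$. Let $g$ be the pointwise majority of $V$. Finding a point where $g\ne f$ removes at least half of $V$.

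For a subcube $Z$ with $n_Z$ free variables, put $b_Z=\min(b,n_Z)$. Call $Z$ *good* if there is a sequence of $b_Z$ distinct free variables such that, for every $j\le b_Z$, the assignments to the first $j$ of them yield at most $w$ distinct restrictions of $g|_Z$.

Suppose all subcubes are good. Starting from the whole cube, read such a sequence, using one node for each distinct restriction at each step. This takes at most $bw$ inner nodes and ends in at most $w$ restrictions. For each of these, choose a representative assignment and recurse on its subcube. The result is a read-once program for $g$ of size at most
$$bw\sum_{j<\lceil n/b\rceil}w^j+2\le2b\,w^{\lceil n/b\rceil}+2.$$
Proposing it either succeeds or halves $V$.

Suppose instead that some $Z$ is not good. Each of its at most $n^b$ sequences has a prefix with $w+1$ distinct restrictions. Their distinctness is witnessed by at most $w(w+1)$ values of $g$. By Lemma 2, $f$ cannot agree with $g$ on all these points. Querying them halves $V$ at a cost of at most $n^bw(w+1)$ queries.

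*Lower bound.* Let $m$ be the largest multiple of 6 with $96mb\le n$. If $C$ is large enough, then $96mb\ge n/2$ and Proposition 4 applies. Put $r=\max(1,\lfloor(\log w)/3\rfloor)$ and $\Sigma=\mathbb F_2^r$. Let $F(y)=1$ exactly when $y\in\Sigma^m$ satisfies the parity checks of Proposition 4. Then $F$ accepts at least $2^{rm/2}$ inputs, and any two of them differ in at least $\gamma m$ coordinates.

Take $\lambda=b$. For $r=1$, let $E$ be the repetition code. Otherwise, let $E$ have distance at least $b/4$. Such a code exists by the Gilbert–Varshamov bound, since $b\ge6r$.

If $w\ge8$, evaluate the checks one at a time with $2^r+1$ states, and add ignored readings so that every coordinate is read 96 times. By Lemma 3, the width of $f_\pi$ is at most $(2^r+1)2^r+1\le2^{3r}\le w$. If $4\le w<8$, write each check as 32 clauses. Every variable then occurs 96 times, and Lemma 3 gives width 4. In both cases, extend $f_\pi$ and $f_*$ to $n$ variables by requiring the unused variables to be zero. This does not increase the width.

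The function $f_*$ accepts at least $2^{rm/2}=w^{\Omega(n/b)}$ points, at pairwise distance at least
$$96\cdot\frac b4\cdot\gamma m\ge\frac{\gamma n}{8}.$$
By Proposition 5, for small enough $c$, no read-once program of size at most $w^{cn/b}$ computes $f_*$. By Lemma 4, for large enough $C$ and every $x$,
$$\Pr_\pi[f_\pi(x)\ne f_*(x)]\le2^re^{-b/384}\le e^{-b/768}.$$

Run a learner for $Q$ queries. Answer membership queries by $f_*$, and answer each proposal with the first point at which it differs from $f_*$. No proposal is accepted, and the points involved are independent of $\pi$. Except with probability $Qe^{-b/768}$, all answers are legitimate for $f_\pi$.

Now consider the teacher for $f_\pi$ that gives these counterexamples whenever they are legitimate. Against this teacher, the learner's success probability, averaged over $\pi$, is at most $Qe^{-b/768}$. Hence $Q\ge\frac23e^{b/768}\ge2^{cb}$. ∎

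**Proof of Theorem 5.** We analyze the algorithm of Appendix A, and may assume $w\le2^n$. Call a panel *representative* if, at every $x\in Z$ where a majority of the panel errs, the sets that err carry at least a quarter of the total weight. The maps $R_B$ and the weights are fixed during an epoch. By Hoeffding's inequality and a union bound over $x$, a new panel fails to be representative with conditional probability at most $2^ne^{-J/8}$.

An epoch ends at $x$ only when the unit is wrong and all the children it consults are right. A majority of the panel then errs at $x$. Adding $x$ to $T$ increases $\kappa_B$ for every $B$ that errs, because it separates $x_B$ from its representative. If the panel is representative, the total weight is therefore multiplied by at most $7/8$.

The total weight starts below $n^b$. By Lemma 2, the set of the first $b$ free variables in the target's order always has weight at least $2^{-w}$. As long as the panels are representative, a unit thus has at most
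$$P=1+\lceil6(w+b\log n)\rceil$$
epochs, and creates at most $Jw$ children in each. At most $N=2(PJw)^{n/b}$ units are then ever created, and at most $NP$ panels are drawn.

For $J$ odd and a sufficiently large multiple of $n^2$, up to rounding, we have $NP\,2^ne^{-J/8}\le1/3$. With probability at least $2/3$, the first $NP$ panels are therefore representative, and in that case no others are drawn.

Tables make no errors, so every counterexample ends an epoch of some unit. Hence a proposal is accepted after at most $NP$ counterexamples. The total time is polynomial in $N$, $P$, $J$ and $(2n)^b$. Taking $b=\lceil\sqrt{n\log(nw)/\log n}\,\rceil$ completes the proof. ∎

## F Auxiliary results

**Proposition 2 (Occam's razor [16]).** *Fix a target, a distribution and a family of at most $2^\Lambda$ hypotheses. With probability at least $1-\delta$ over $M\ge(\Lambda+\log(1/\delta))/\epsilon$ examples, every member of the family that is consistent with them has error at most $\epsilon$.*

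*Proof.* The probability of failure is at most $2^\Lambda(1-\epsilon)^M\le\delta$. ∎

**Proposition 3 (Barrington [23]).** *A fan-in-two Boolean circuit of depth $D$ is computed by an oblivious program of width 5 and length $2^{O(D)}$.*

**Proposition 4 (Gallager [24]).** *There is $\gamma>0$ such that, for every sufficiently large multiple $m$ of 6, there is a system of $m/2$ homogeneous parity checks on $m$ bits with the following properties. Each check involves six bits, each bit occurs in three checks, and the solutions form a code of minimum distance at least $\gamma m$.*

The last result is a standard segmentation argument for code trellises [25]. We include a proof that allows the order to depend on the path.

**Proposition 5.** *Let $\mathcal C\subseteq\{0,1\}^n$ have minimum distance $\Delta\ge2$. If a read-once program of size $H$ accepts exactly $\mathcal C$, then*
$$H^{\lceil n/(\Delta-1)\rceil}\ge|\mathcal C|.$$

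*Proof.* In a read-once program, every path from the source to a sink is followed by some input. Every accepting path reads all the variables, since otherwise two accepted points would be at distance one.

Divide the path of each $x\in\mathcal C$ into $\lceil n/(\Delta-1)\rceil$ consecutive segments of length $\Delta-1$, the last possibly shorter, and record their final nodes. Suppose that $x$ and $x'$ have the same record, and replace one segment of the path of $x$ by the corresponding segment of $x'$. The new path is accepting, so the two segments read the same variables. The new path thus defines a member of $\mathcal C$ at distance less than $\Delta$ from $x$, which must be $x$ itself.

Hence $x$ and $x'$ agree on the variables of every segment, and $x=x'$. The record therefore determines the codeword, which gives the bound. ∎
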